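# From Zooming Dimension to Scattering Dimension: Sharp Bounds for Analytic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Feng and Wang measured the speed of random search by a *scattering dimension* $d_s$. They suggested that $d_s+d_z=d$ for polynomials and for a larger class of functions, where $d_z$ is the zooming dimension and $d$ is the ambient dimension. We determine how much of this identity survives. For real-analytic functions with a unique interior maximizer, we prove that
$$d-d_z\le d_s\le \Lambda\,(d-d_z).$$
The best constant is $\Lambda=d$ when $d_s$ is defined through cubes containing the maximizer, $\Lambda=\frac{d+1}{2}$ for Euclidean balls containing it, and $\Lambda=\max\{1,\frac{d-1}{2}\}$ for balls centered at it. Explicit polynomials show that each constant is sharp. Thus the identity fails for every $d\ge2$, while its centered form holds for all such functions exactly when $d\le3$. No finite constant exists for minima of polynomials or for smooth functions.

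The main tool is an inequality that bounds the volume of a sublevel set from below using its volume at a lower level. It also shows that random search has error $O\big(T^{-\frac{2}{d(d-d_z)}+\epsilon}\big)$ uniformly over bounded analytic functions with maximizers away from the boundary. The factor $2/d$ in this exponent cannot be improved.

## 1 Introduction

Random search [2] approaches the zeroth-order problem
$$\max_{x\in[0,1]^d} f(x)$$
by evaluating $T$ independent uniform points and keeping the best. Han, Feng and Wang [1] proved that its error is $\widetilde O(T^{-1/d_s})$. Their scattering dimension $d_s$ describes more than a search of the whole domain. In *every* ball containing the maximizer, $O(\alpha^{-d_s})$ trials should reduce the optimality gap to an $\alpha$-fraction of its largest value on that ball. This is the natural requirement for methods that repeatedly narrow the search region.

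The zooming dimension $d_z$ [3, 4] measures the size of the near-optimal sets in the whole domain. For $f(x)=1-\frac1p\|x\|_\infty^p$, the two dimensions satisfy
$$d_s+d_z=d. \tag{$*$}$$
The appendix of [1] proves $(*)$ when the dyadic cubes around the maximizer are themselves near-optimal sets and the zooming bound is exact. The introduction of [1] presents $(*)$ as a property of polynomials. It predicts an extension to further functions, because polynomials approximate smooth functions and their maxima and minima produce nonsmooth ones.

We find the sharp replacement for $(*)$. The inequality $d_s\ge d-d_z$ always holds. For analytic functions with a unique interior maximizer, the loss in the other direction depends on which search regions are allowed.

| Search regions | Supremum of $d_s/(d-d_z)$ |
|---|---|
| Cubes containing the maximizer | $d$ |
| $\ell_p$ balls containing it, $1\le p\le2$ | $1+(d-1)/p$ |
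| $\ell_p$ balls containing it, $2\le p<\infty$ | $(d+1)/2$ |
| Balls centered at it | $\max\{1,(d-1)/2\}$ |

In the first three rows, a region can contain the maximizer and still miss most near-optimal points. Centering removes this obstruction, but a second one appears in dimension four. Near-optimal points can lie along a tube that narrows so quickly that it becomes harder to hit as one zooms in. The main work is to show that no analytic function in three variables can violate the centered identity, and to bound the loss in higher dimensions.

This paper makes three contributions.

1. We prove all the bounds in the table and construct polynomials showing that they are sharp (Theorem 3).
2. We show that, for smooth functions and for minima of polynomials, $(*)$ does not hold even up to a constant factor (Proposition 3).
3. We prove a two-level inequality for sublevel sets (Theorem 1). It gives a rate for random search that is uniform over the objective (Theorem 2). It also gives the sharp extension of Karpushkin's planar stability theorem to $n$ variables (Appendix B).

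## 2 Related Works

The zooming and near-optimality dimensions come from Lipschitz bandits [3, 4]. Volumes of near-optimal sets appear in local minimax rates for noisy optimization [5], in instance-dependent regret bounds [6], and in recent rates for noisy random search [7]. These volumes refer to one fixed domain. To our knowledge, the only earlier comparison with the scattering dimension is the conditional identity in [1].

For analytic functions, $d-d_z$ is the *real log canonical threshold* of $f^*-f$, an invariant also used in singular learning theory [18]. In two variables, Varchenko [8] showed that it can be read from a Newton polygon in suitable coordinates; see also [10, 11]. Karpushkin [9] proved that planar sublevel estimates are stable under analytic perturbations. Phong, Stein and Sturm [10] gave another proof, and a result in three variables for a restricted range of exponents. We use the two planar theorems as tools.

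Complex thresholds are stable in every dimension [12]. Real thresholds are not stable in three or more variables [8]; see [13] for a recent discussion. Our example in dimensions $d\ge4$ is modeled on Varchenko's counterexample, with the deformation parameter turned into a coordinate.

Stability alone does not give our comparison, since it concerns an unspecified neighborhood of a single function. We need one estimate that covers all scales and all levels. Inequalities such as that of Carbery and Wright [14] are uniform, but they bound sublevel sets from above in terms of a degree. Theorem 1 is a lower bound and involves no degree.

The form of Theorem 1 was suggested by the log-convexity of Bergman kernels of complex sublevel sets [15]. Its proof uses the compactness and iteration method familiar from regularity theory. Lemma 4 is a real counterpart of a multiplicity estimate of Pukhlikov [16]. Neither [15] nor [16] is used in the proofs.

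**Paper Organization.** Section 3 proves the two-level inequality and applies it to random search. Section 4 compares the two dimensions and presents the examples. Supporting proofs are in Appendix A, and the stability corollary is in Appendix B.

## 3 Understanding Random Search via Sublevel Sets

### 3.1 Notations and Conventions

Let $f$ be $L$-Lipschitz on $\mathcal X=[0,1]^d$, with maximum $f^*=f(x^*)$. Write
$$g=f^*-f,\qquad S(r)=\{x\in\mathcal X:g(x)\le r\}.$$
Lebesgue measure is denoted by $\operatorname{vol}$, and an unmarked norm is Euclidean. Positive constants $c,C$ may change from line to line.

Let $\mathcal N_r$ be the least number of balls of radius $r$ covering $S(2r)$. The zooming dimension is $d_z=\inf\{z\ge0:\mathcal N_r=O(r^{-z})\}$. The usual covering and packing bounds give
$$c\operatorname{vol}S(2r)\le r^d\mathcal N_r\le C\operatorname{vol}S((2+L)r).$$
Therefore, in any norm,
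$$\lambda:=d-d_z=\sup\{s\ge0:\operatorname{vol}S(r)=O(r^s)\text{ as }r\to0\}. \tag{1}$$

**Definition 1** (after [1]). Let $\mathcal B$ be a family of regions containing $x^*$, and let $X_B$ be uniform on $B$. An exponent $s\ge0$ is *admissible* for $\mathcal B$ if there is $\kappa>0$ such that
$$\mathbb P\Big(g(X_B)\le\alpha\max_Bg\Big)\ge\kappa\alpha^s\qquad\text{for all }B\in\mathcal B,\ \alpha\in(0,1].$$
The scattering dimension $d_s(\mathcal B)$ is the infimum of the admissible exponents.

Let $\mathcal B_p$ consist of the closed balls of $(\mathcal X,\|\cdot\|_p)$ that contain $x^*$. This gives Definition 1 of [1], and $p=\infty$ gives the version with cubes. Let $\mathcal B_{\rm cen}$ consist of the Euclidean balls centered at $x^*$. The scattering constant of [1] is positive exactly when $d_s$ itself is admissible.

For an open set $\Omega\subset\mathbb C^n$, let $\mathcal H(\Omega)$ be the set of holomorphic functions on $\Omega$ that are real on $\Omega\cap\mathbb R^n$ and bounded by $1$ in modulus. If a real-analytic germ $G\not\equiv0$ vanishes at $x$, its threshold is
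$$\lambda_x(G)=\sup\{s:|G|^{-s}\text{ is integrable near }x\}\in(0,\infty).$$
Equivalently, it is the supremum of the $s$ for which $\{|G|\le\beta\}$ has volume $O(\beta^s)$ near $x$.

We use the following published results.

**Fact 1** (planar stability [9, 10]). Let $G_0$ be holomorphic on a neighborhood $U\subset\mathbb C^2$ of a real zero $x$, and real at real points. Let $0<s<\lambda_x(G_0)$. There are a real neighborhood $W_x$ of $x$ and constants $\eta,C>0$ such that
$$\operatorname{vol}\{y\in W_x:|G(y)|\le\beta\}\le C\beta^s\qquad(\beta>0)$$
whenever $G$ is holomorphic on $U$, real at real points, and $\sup_U|G-G_0|<\eta$.

**Fact 2** (adapted coordinates [8, 10]; see [11, Theorem 1.4]). Let $G\not\equiv0$ be a real-analytic germ vanishing at $x\in\mathbb R^2$. There is an analytic coordinate map $\Psi$, with $\Psi(0)=x$ and Jacobian $\pm1$, in which $G$ has Newton distance $1/\lambda_x(G)$. Up to an affine change, $\Psi$ is a shear $(u,v)\mapsto(u,v+\psi(u))$. In particular, if $G\circ\Psi=\sum c_{ij}u^iv^j$, there are $a,b\ge0$ with $a+b=1$ such that
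$$ai+bj\ge1/\lambda_x(G)\qquad\text{whenever }c_{ij}\ne0.$$

**Fact 3** (resolution of singularities [17]; see [18, Chapter 2]). Let $g$ be real-analytic with an isolated zero at $0\in\mathbb R^d$. There is a proper analytic map $\pi$ from a $d$-dimensional real-analytic manifold onto a neighborhood $U$ of $0$ that is a diffeomorphism over $U\setminus\{0\}$. Near each point of $\pi^{-1}(0)$, there are coordinates in which each of $g\circ\pi$, $\|\pi\|^2$ and $\det D\pi$ is a monomial times a nonvanishing analytic function.

### 3.2 A Two-Level Inequality

If a sublevel set is large at one level, then it cannot be very small at any higher level.

**Theorem 1.** Let $\Omega\subset\mathbb C^n$ be open, let $K\subset\Omega\cap\mathbb R^n$ be compact, and let $0<s<t$. There are $M,c>0$ such that, for all $G\in\mathcal H(\Omega)$ and $0<\beta\le\alpha\le1$,
$$\operatorname{vol}\{x\in K:|G|\le\beta\}\ge M\beta^s
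\quad\Longrightarrow\quad
\operatorname{vol}\{x\in\Omega\cap\mathbb R^n:|G|\le\alpha\}\ge c\,\alpha^{\,t\max\{1,n/2\}}.$$

Appendix B shows that the factor $n/2$ is optimal. The proof of Theorem 1 begins in the plane. Put
$$\mathbb D=\{z\in\mathbb C^2:|z_1|,|z_2|<2\},\qquad Q=[-1,1]^2.$$
A *chart* is an injective holomorphic map $\Phi:\mathbb D\to\mathbb D$ that sends real points to real points and has constant Jacobian. We write $J(\Phi)$ for the absolute value of the Jacobian. Compositions of charts are charts. The following covering lemma is proved in Appendix A.

**Lemma 1.** Let $0<s<t$. There are $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Every $G\in\mathcal H(\mathbb D)$ admits a finite, possibly empty, list of charts $\Phi_j$ and numbers $\gamma_j\in[c_0,\frac12]$ such that:

- (a) $J(\Phi_j)\ge c_0$ and $\gamma_j^{-1}G\circ\Phi_j\in\mathcal H(\mathbb D)$.
- (b) $\sum_j\gamma_j^{t-s}\le\frac12$.
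- (c) The sets $\Phi_j(Q)$ cover $\{x\in Q:|G(x)|\le c_0\}$.
- (d) Call $\Phi_j$ *thick* if $J(\Phi_j)\ge\gamma_j^t$, and *thin* otherwise. For every $\beta>0$, the union of the sets $\Phi_j(Q)$ over thin charts meets $\{|G|\le\beta\}$ in area at most $C_0\beta^s$.

*Proof of Theorem 1.* **Step 1: $\Omega=\mathbb D$ and $K=Q$.** Take $M=2C_0$. We construct charts $\Theta_k$ and numbers $\Gamma_k$ with
$$G_k:=\Gamma_k^{-1}G\circ\Theta_k\in\mathcal H(\mathbb D).$$
Write $J_k=J(\Theta_k)$ and $E_k=\{x\in Q:|G_k|\le\beta/\Gamma_k\}$. We maintain the two inequalities
$$J_k\ge c_0\Gamma_k^t,\qquad J_k\operatorname{vol}E_k\ge M\beta^s\Gamma_k^{t-s}. \tag{2}$$
They hold for $\Theta_0=\mathrm{id}$ and $\Gamma_0=1$.

As long as $\beta/\Gamma_k\le c_0$, apply Lemma 1 to $G_k$. By (c), its charts cover $E_k$. We decide which charts may be used next.

*Case I: $J_k\ge\Gamma_k^t$.* We allow all of them. Each satisfies
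$$J_kJ(\Phi_j)\ge c_0\Gamma_k^t\ge c_0(\Gamma_k\gamma_j)^t.$$

*Case II: $J_k<\Gamma_k^t$.* We allow only the thick charts. By (2), these also satisfy $J_kJ(\Phi_j)\ge c_0(\Gamma_k\gamma_j)^t$. The second inequality in (2) gives $\operatorname{vol}E_k\ge2C_0(\beta/\Gamma_k)^s$. By (d), the thin charts cover at most half of $E_k$.

In either case the allowed charts cover at least half of $E_k$. By (b), one of them satisfies
$$\operatorname{vol}(E_k\cap\Phi_j(Q))\ge\gamma_j^{t-s}\operatorname{vol}E_k.$$
Set $\Theta_{k+1}=\Theta_k\circ\Phi_j$ and $\Gamma_{k+1}=\Gamma_k\gamma_j$. Since $E_k\cap\Phi_j(Q)\subset\Phi_j(E_{k+1})$, both inequalities in (2) hold at $k+1$.

Each step divides $\Gamma_k$ by at least two, so the construction stops at an index $k_*$ with $\beta>c_0\Gamma_{k_*}$.

If $\alpha\ge\Gamma_{k_*}$, the first $k$ with $\Gamma_k\le\alpha$ satisfies $\Gamma_k\ge c_0\alpha$. Then $|G|\le\alpha$ on $\Theta_k(Q)$, which has area $4J_k\ge c_0^{1+t}\alpha^t$. If $\beta\le\alpha<\Gamma_{k_*}$, then $\beta>c_0\alpha$, and the hypothesis itself supplies area at least $M\beta^s\ge c_0^t\alpha^t$.

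**Step 2: general $\Omega$ and $K$, with $n\ge2$.** Let $E=\{x\in K:|G|\le\beta\}$. For an orthonormal pair $e=(e_1,e_2)$ in $\mathbb R^n$, define
$$\iota_{x,e}(z)=x+\eta(z_1e_1+z_2e_2),\qquad A(x,e)=\operatorname{vol}\{z\in Q:\iota_{x,e}(z)\in E\}.$$
Here $\eta>0$ is fixed so that $\iota_{x,e}(\mathbb D)\subset\Omega$ for all $x\in K$ and all $e$.

Fix $e$, and tile $\mathbb R^n$ by cubes of side $\eta$ having $e_1,e_2$ among their edge directions. Consider a two-dimensional slice of a cube parallel to $e_1,e_2$. If it contains a point $x\in E$ with $A(x,e)<\tau$, then it lies in $\iota_{x,e}(Q)$, and so meets $E$ in area less than $\eta^2\tau$. Only boundedly many cubes meet $K$. Fubini's theorem therefore gives
$$\operatorname{vol}\{x\in E:A(x,e)<\tau\}\le C_1\tau,$$
where $C_1$ depends only on $K$ and $\eta$.

Take $\tau=\operatorname{vol}E/(2C_1)$ and average over a uniformly random $e$. Some $x\in E$ has $A(x,e)\ge\tau$ with probability at least $\frac12$. With $M=4C_0C_1$, Step 1 applies to $G\circ\iota_{x,e}$ for these $e$. Thus at least half of the planes through $x$ meet $\{|G|\le\alpha\}$ in area at least $c\alpha^t$.

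For a uniformly random two-dimensional subspace $P$ and a Borel set $F$, polar coordinates give
$$\operatorname{vol}F=c_n\,\mathbb E_P\int_{F\cap P}\|y\|^{n-2}\,dy. \tag{3}$$
Among planar sets of area $A$, the inner integral is smallest for a centered disc, where it is a constant times $A^{n/2}$. Applying (3) with origin $x$ yields the bound $c\alpha^{tn/2}$.

Finally, the case $n=1$ follows from $n=2$ by adding a dummy variable. ∎

### 3.3 Random Search over a Class of Functions

Let $Y_T^{\max}$ be the largest value of $f$ at $T$ independent uniform points of $\mathcal X$. A rate derived from (1) has constants that depend on $f$, and the rate in [1] depends on the scattering constant of $f$. Theorem 1 gives a rate whose constant is the same for a whole class.

**Theorem 2.** Let $d\ge2$, $\mu>0$, and let $\Omega\subset\mathbb C^d$ be a bounded open neighborhood of $\mathcal X$. Let $\mathcal F_\mu$ consist of the $f\in\mathcal H(\Omega)$ with $d-d_z\le\mu$ whose maximizers over $\mathcal X$ lie in $[\frac14,\frac34]^d$. For every $\epsilon>0$ there is $C$ such that, for all $T\ge1$,
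$$\sup_{f\in\mathcal F_\mu}\mathbb E\,[f^*-Y_T^{\max}]\le C\,T^{-\frac{2}{d\mu}+\epsilon}.$$
If $1/\mu$ is an even integer, this supremum is at least $c\,T^{-\frac{2}{d\mu}}$, even when restricted to polynomials of degree $2/\mu$.

The proof is in Appendix A.

## 4 Zooming Dimension versus Scattering Dimension: The Sharp Constants

**Assumption 1.** The Lipschitz function $f$ has a unique maximizer $x^*$. This point is interior to $\mathcal X$, and $f$ is real-analytic near it.

From now on we translate coordinates so that $x^*=0$. Under Assumption 1 we have $\lambda=\lambda_0(g)>0$, and we write $m$ for the order of vanishing of $g$ at $0$.

Put $q=\min\{p,2\}$ for $p<\infty$, and $q=1$ for $p=\infty$. Define
$$\Lambda(\mathcal B_p)=1+\frac{d-1}{q},\qquad \Lambda(\mathcal B_{\rm cen})=\max\Big\{1,\frac{d-1}{2}\Big\}.$$

**Theorem 3.** Let $\mathcal B$ be $\mathcal B_{\rm cen}$ or $\mathcal B_p$ with $1\le p\le\infty$. Under Assumption 1, the exponent $\Lambda(\mathcal B)(d-d_z)$ is admissible, and
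$$d-d_z\le d_s(\mathcal B)\le\Lambda(\mathcal B)\,(d-d_z).$$
The supremum of $d_s(\mathcal B)/(d-d_z)$ over polynomials satisfying Assumption 1 equals $\Lambda(\mathcal B)$.

In particular, when $d\le3$, the centered scattering dimension satisfies $(*)$ and has a positive scattering constant.

### 4.1 Extremal Examples

We specify each example by its gap function $g$. The maximizer can be placed at any interior point, and multiplying $g$ by a small constant makes $f$ 1-Lipschitz. Both propositions are proved in Appendix A.

**Proposition 1.** Let $d\ge2$ and let $k\ge2$ be an integer. Put $z_p=(1,0,\dots,0)$ for $p\le2$, and $z_p=d^{-1/p}(1,\dots,1)$ for $p>2$. The polynomial
$$g(x)=\langle z_p,x\rangle^2+\|x\|^{2k}$$
satisfies
$$d-d_z=\frac12+\frac{d-1}{2k},\qquad d_s(\mathcal B_p)=\frac{\Lambda(\mathcal B_p)}{2},$$
and has a positive scattering constant.

For example, $g=(x_1+x_2)^2+(x_1^2+x_2^2)^2$ has $d_s(\mathcal B_\infty)+d_z=9/4$ in dimension two.

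**Proposition 2.** Let $d\ge4$ and let $k\ge7$ be an integer. The polynomial
$$g(x,y)=(\|x\|^2-y^4)^2+y^{2k},\qquad (x,y)\in\mathbb R^{d-1}\times\mathbb R,$$
satisfies
$$d-d_z=\frac12+\frac{2d-5}{2k},\qquad d_s(\mathcal B_{\rm cen})=\frac{d-1}{4},$$
and has a positive scattering constant.

For $d=4$ and $k=7$, this gives $d_s(\mathcal B_{\rm cen})+d_z=4+\frac1{28}$. The tube $\|x\|=y^2$ determines the zooming dimension. In a ball of radius $h$, its radius relative to the ball is at most $h$, so under magnification it collapses to a line.

**Remark 1** (dyadic cubes). The appendix of [1] uses dyadic cubes containing the maximizer. Suppose that, before translation, every coordinate of $x^*$ is rational but not dyadic. If $D$ is a common denominator, the dyadic cube of side $h$ containing $x^*$ lies between the centered balls of radii $h/D$ and $\sqrt d\,h$. The proof of Lemma 2 below then shows that dyadic cubes and centered balls have the same admissible exponents. For these maximizers, the dyadic identity therefore holds for all $f$ satisfying Assumption 1 exactly when $d\le3$.

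### 4.2 Analysis of the Scattering Dimension

Theorem 3 rests on Theorem 1 and four lemmas, whose proofs are in Appendix A. Assumption 1 is in force throughout this subsection.

**Lemma 2.** Let $\mathcal B$ be $\mathcal B_p$ or $\mathcal B_{\rm cen}$. An exponent $s$ is admissible if and only if there are $c,C>0$ such that
$$\operatorname{vol}\{x\in B:g(x)\le C\alpha h^m\}\ge c\,h^d\alpha^s \tag{4}$$
for all sufficiently small $h$ and $\alpha$ and all $B\in\mathcal B$ of radius $h$. Every admissible exponent is at least $\lambda$, and $d/m$ is admissible.

The next lemma provides near-optimal points on almost every small sphere. Let $\sigma$ be normalized surface measure on the unit sphere.

**Lemma 3.** There are $N>0$, constants $c,C_2>0$ and an open set $V$ such that $g(x)\le C_2\|x\|^N$ on $V$, and
$$\sigma\{\theta:r\theta\in V\}\ge c\,r^{\lambda N-d}$$
for almost every sufficiently small $r>0$.

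For off-center balls we use near-optimal strips instead. Say that $g$ has *strip exponent* $\mu$ if there are $C,h_0>0$ such that every two-dimensional subspace $P$ contains a unit vector $e$ with
$$g\big(h(\xi e+y)\big)\le C\,h^m\delta^{1/\mu} \tag{5}$$
whenever $0<h\le h_0$, $0<\delta\le1$, $|\xi|\le\sqrt\delta$, $y\in P$ and $\|y\|\le\delta$.

**Lemma 4.** If $d\ge2$, then $g$ has strip exponent $\lambda$.

**Lemma 5.** If $d\ge2$ and $g$ has strip exponent $\mu$, then $\Lambda(\mathcal B_p)\mu$ is admissible for $\mathcal B_p$.

*Proof of Theorem 3.* Lemma 2 gives the lower bound. It also gives the upper bound when $\lambda m\ge d$, which includes $d=1$. We may therefore assume $d\ge2$ and $\lambda m<d$. Lemmas 4 and 5 settle the upper bound for $\mathcal B_p$.

Now consider centered balls, and write $\Lambda=\Lambda(\mathcal B_{\rm cen})$. Take $N$ and $V$ from Lemma 3. Since $\sigma\le1$, we have $\lambda N\ge d$, and hence $N>m$. Moreover $\lambda N-d<\lambda(N-m)$. We can thus choose $s\in(0,\lambda)$ with
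$$\lambda N-d<s(N-m). \tag{6}$$

Cover the sphere by the images of $K=[-1,1]^{d-1}$ under $2d$ maps $\phi_i$, each of which has the form
$$y\longmapsto\frac{(y,\pm1)}{\sqrt{1+\sum_jy_j^2}}$$
up to a permutation of coordinates. These maps are holomorphic and bounded on a bounded complex neighborhood $\Omega$ of $K$. On its real points they are injective and distort measure by bounded factors.

For small complex $z$ we have $|g(z)|\le C\|z\|^m$. Hence there is $C_3$ such that
$$G_{r,i}(y):=\frac{g(r\phi_i(y))}{C_3r^m}\in\mathcal H(\Omega)$$
for all small $r$. Put $\beta_r=(C_2/C_3)r^{N-m}$, and let $M$ be given by Theorem 1 with $n=d-1$ and $t=\lambda$. By Lemma 3 and (6), for almost every small $r$ there is an $i$ with
$$\operatorname{vol}\{y\in K:|G_{r,i}|\le\beta_r\}\ge c\,r^{\lambda N-d}\ge M\beta_r^s.$$
Theorem 1 now yields
$$\sigma\{\theta:g(r\theta)\le C_3\alpha r^m\}\ge c\,\alpha^{\Lambda\lambda}\qquad(\beta_r\le\alpha\le1). \tag{7}$$

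Let $B$ be the centered ball of small radius $h$.

*Case I: $\alpha\ge\beta_h$.* Then (7) applies to almost every $r\le h$. Integration against $r^{d-1}dr$ gives
$$\operatorname{vol}\{x\in B:g\le C_3\alpha h^m\}\ge c\,h^d\alpha^{\Lambda\lambda}.$$

*Case II: $\alpha<\beta_h$.* Define $r$ by $C_2r^N=C_3\alpha h^m$, so that $r<h$. On $V\cap\{\|x\|\le r\}$ we have $g\le C_3\alpha h^m$. By Lemma 3, this set has volume at least
$$c\,r^{\lambda N}\ge c\,\alpha^\lambda h^{\lambda m}\ge c\,\alpha^{\Lambda\lambda}h^d.$$

Thus (4) holds with exponent $\Lambda\lambda$, which is therefore admissible.

If $\Lambda(\mathcal B)=1$, sharpness follows from the lower bound. Otherwise, let $k\to\infty$ in Proposition 1 or Proposition 2. ∎

**Remark 2** (the rate in [1]). Under Assumption 1, Lemma 3 and (1) give $\operatorname{vol}S(r)=r^{\lambda+o(1)}$. Since $\mathbb P(f^*-Y_T^{\max}>r)=(1-\operatorname{vol}S(r))^T$, the expected error of random search on a fixed $f$ is $T^{-1/\lambda+o(1)}$. The exponent $1/d_s(\mathcal B_\infty)$ in [1, Theorem 1] can therefore be improved by a factor of at most $d$. Proposition 1 shows that factors arbitrarily close to $d$ occur.

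### 4.3 The Comparison Requires Analyticity

The degrees of the polynomials play no role in Theorem 3. Even so, the theorem does not extend to smooth functions, or to functions $f$ that are minima of polynomials.

**Proposition 3.** Let $\mathcal B$ be $\mathcal B_{\rm cen}$ or any $\mathcal B_p$.

1. For $d\ge2$ and an integer $k\ge1$, the function $g(x,y)=\max\{\|x\|_\infty-y^2,\ y^{2k}\}$ on $\mathbb R^{d-1}\times\mathbb R$ satisfies $d_s(\mathcal B)\ge d-1$ and $d-d_z\le\frac{2d-1}{2k}$.
2. For every $d\ge1$, there is a $C^\infty$ function with a unique interior maximizer for which $d_z=d$ and $d_s(\mathcal B)=\infty$.

## 5 Conclusion

For analytic objectives with a unique interior maximizer, $d-d_z$ determines the scattering dimension up to a factor that we have computed exactly, for every $\ell_p$ metric and for centered balls. The identity proposed in [1] holds for centered balls through dimension three and fails from dimension four on. The inequality behind this threshold also gives a uniform rate for random search over bounded analytic classes. Our lower bounds concern random search and the two dimensions; they are not minimax bounds for adaptive algorithms.

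## References

[1] C. Han, Y. Feng and T. Wang. From random search to bandit learning in metric measure spaces. arXiv:2305.11509, 2023.

[2] J. Bergstra and Y. Bengio. Random search for hyper-parameter optimization. *J. Mach. Learn. Res.* 13, 2012.

[3] R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

[4] S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári. X-armed bandits. *J. Mach. Learn. Res.* 12, 2011.

[5] Y. Wang, S. Balakrishnan and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586, 2018.

[6] M. Potfer and V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.

[7] Z. Zhou and J. C. Spall. Blind random search with noisy measurements: almost sure convergence and convergence rates. arXiv:2610.33302, 2026.

[8] A. N. Varchenko. Newton polyhedra and estimation of oscillating integrals. *Funct. Anal. Appl.* 10, 1976.

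[9] V. N. Karpushkin. A theorem concerning uniform estimates of oscillatory integrals when the phase is a function of two variables. *J. Soviet Math.* 35, 1986.

[10] D. H. Phong, E. M. Stein and J. A. Sturm. On the growth and stability of real-analytic functions. *Amer. J. Math.* 121, 1999.

[11] T. C. Collins. Log-canonical thresholds in real and complex dimension 2. arXiv:1707.08994, 2017.

[12] J.-P. Demailly and J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Ann. Sci. École Norm. Sup.* 34, 2001.

[13] T. Jaudon. Real log canonical thresholds and real log canonical thresholds with signs. arXiv:2611.17004, 2026.

[14] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[15] B. Berndtsson and L. Lempert. A proof of the Ohsawa–Takegoshi theorem with sharp estimates. *J. Math. Soc. Japan* 68, 2016.

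[16] A. V. Pukhlikov. Birational geometry of Fano direct products. *Izv. Math.* 69, 2005.

[17] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79, 1964.

[18] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, 2009.

[19] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II.* Springer, 1979.

## Appendix A: Omitted Proofs

### Proof of Lemma 1

By Montel's theorem, $\mathcal H(\mathbb D)$ is compact under locally uniform convergence. It suffices to construct, for each $G_0\in\mathcal H(\mathbb D)$, a list and constants that work on a neighborhood of $G_0$. A finite subcover then gives uniform constants.

Suppose first that $G_0\equiv0$. Use the sixteen charts $z\mapsto x_j+z/4$ with $x_j\in\{\pm\frac14,\pm\frac34\}^2$. They cover $Q$, and their complex images are relatively compact in $\mathbb D$. Choose a common $\gamma_j\le\frac12$ so small that (b) holds and all the charts are thick. Then (a) holds for all $G$ near $G_0$, with a suitable $c_0$.

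Now let $G_0\not\equiv0$, and let $Z$ be its zero set in $Q$. A reduced analytic plane curve has isolated singular points. Hence there is a finite set $\Sigma\subset Z$ such that, near each $x\in Z\setminus\Sigma$,
$$G_0\circ\Psi(u,v)=v^k\cdot(\text{a nonvanishing function})$$
for some integer $k\ge1$ and some coordinate map $\Psi$ of Jacobian $\pm1$ with $\Psi(0)=x$. Here $\Psi$ is the shear that straightens the curve, and $\lambda_x(G_0)=1/k$.

Whenever $x\in Z$ has $\lambda_x(G_0)\ge t$, fix a neighborhood $W_x$ from Fact 1 for the exponent $s$, taking $U$ relatively compact in $\mathbb D$.

*Charts at the points of $\Sigma$.* Apply Fact 2 at $x\in\Sigma$, and move the weights slightly towards $(\frac12,\frac12)$. This gives $a,b>0$ with $a+b=1$ and a number $w>0$ such that $ai+bj\ge w$ for every monomial. If $\lambda_x(G_0)<t$, we can arrange that $w>1/t$.

For small $\delta$, the map $\Phi(z)=\Psi(\delta^az_1,\delta^bz_2)$ is a chart with relatively compact image. It satisfies
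$$J(\Phi)=\delta,\qquad \sup_{\mathbb D}|G_0\circ\Phi|\le C\delta^w.$$
Set $\gamma=2C\delta^w$. If $\lambda_x(G_0)<t$, the chart is thick for small $\delta$, since $wt>1$. Otherwise $\Phi(Q)\subset W_x$ for small $\delta$. Fix these finitely many charts with $\delta$ so small that, in addition, each $\gamma\le\frac12$ and their total contribution to (b) is at most $\frac14$.

*Charts along the remaining arcs.* Remove from $Z$ the open sets $\Phi(\operatorname{int}Q)$ just constructed. What remains is a compact subset $Z'$ of $Z\setminus\Sigma$. At $x\in Z'$, consider
$$\Phi(z)=\Psi(\ell z_1,\delta z_2),\qquad 0<\delta\le\ell.$$
Choose $\ell$ so small that these maps are charts with relatively compact images, on which the above representation of $G_0$ holds. If $1/k\ge t$, require also that $\Psi(\ell Q)\subset W_x$.

The arc $\Psi((-\ell,\ell)\times\{0\})$ is a neighborhood of $x$ in the zero set, and it lies in $\Phi(\operatorname{int}Q)$ for every $\delta$. We can therefore cover $Z'$ by finitely many such arcs *before* choosing $\delta$. For each of them,
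$$J(\Phi)=\ell\delta,\qquad \sup_{\mathbb D}|G_0\circ\Phi|\le C\delta^k.$$
Set $\gamma=2C\delta^k$. If $1/k<t$, the chart is thick for small $\delta$. Choose $\delta$ so small that this holds, each $\gamma\le\frac12$, and these charts contribute at most $\frac14$ to (b).

*Perturbation.* Every chart has relatively compact image and satisfies $|G_0\circ\Phi_j|\le\gamma_j/2$. Hence (a) holds near $G_0$. On the compact set $Q\setminus\bigcup_j\Phi_j(\operatorname{int}Q)$, the function $|G_0|$ is bounded away from zero. Hence (c) holds near $G_0$ for small $c_0$. Finally, each thin chart maps $Q$ into one of finitely many sets $W_x$, so Fact 1 gives (d). ∎

### Proof of Theorem 2

Fix $\mu<s<t$. We apply Theorem 1 to $G=g/2$ on $\{z\in\Omega:\operatorname{Re}z\in(0,1)^d\}$, with $K=[\frac18,\frac78]^d$. Its constants $M,c$ do not depend on $f$.

For each $f\in\mathcal F_\mu$, we have $S(2\beta)\subset K$ when $\beta$ is small. By (1), the inequality $\operatorname{vol}S(2\beta)\ge M\beta^s$ holds for arbitrarily small $\beta$. Therefore
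$$\operatorname{vol}S(2\alpha)\ge c\,\alpha^{dt/2}\qquad\text{for every }\alpha\in(0,1].$$
Since $g\le2$, it follows that
$$\mathbb E[f^*-Y_T^{\max}]\le2\int_0^1\exp(-cT\alpha^{dt/2})\,d\alpha\le C\,T^{-2/(dt)}.$$
Taking $t$ close to $\mu$ proves the upper bound.

Now let $\mu=1/(2k)$, and let $x_0$ be the center of $\mathcal X$. For $0\le\eta\le\frac14$, put
$$f_\eta(x)=-c_1(\|x-x_0\|^2-\eta^2)^{2k},$$
with $c_1$ so small that all these polynomials belong to $\mathcal H(\Omega)$. For fixed $\eta>0$, the set $S(r)$ is a spherical shell with volume of order $r^{1/(2k)}$ as $r\to0$. Thus $f_\eta\in\mathcal F_\mu$.

As $\eta\to0$ with $T$ fixed, the expected error for $f_\eta$ converges to that for $f_0=-c_1\|x-x_0\|^{4k}$. With probability at least $\frac12$, all $T$ samples miss a ball of radius $cT^{-1/d}$ around $x_0$. The limiting expected error is therefore at least $cT^{-4k/d}=cT^{-2/(d\mu)}$. ∎

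### Proof of Lemma 2

Let $U_p$ be the unit $\ell_p$ ball. A small ball containing $0$ has the form $B=h(U_p-z)$ with $z\in U_p$. For $\mathcal B_{\rm cen}$, take $p=2$ and $z=0$.

The functions $h^{-m}g(h\,\cdot)$ converge uniformly on bounded sets to a nonzero homogeneous polynomial $g_m\ge0$. The maximum of $g_m$ on $U_p-z$ is positive and continuous in $z$. Hence
$$c\,h^m\le\max_Bg\le C\,h^m$$
uniformly over small balls.

The volumes in question are monotone in $\alpha$. Rescaling $\alpha$ by a constant, or restricting it to a smaller interval $(0,\alpha_0]$, therefore changes only $\kappa$. So (4) is equivalent to the inequality of Definition 1 for balls of radius at most some $h_0$.

A larger member $B$ of the family contains a member $B'$ of radius $h_0$, obtained by contracting the underlying norm ball towards $0$. Since $\operatorname{vol}B\le1$,
$$\mathbb P\big(g(X_B)\le\alpha\max_Bg\big)\ge\operatorname{vol}\{x\in B':g\le\alpha\max_{B'}g\}.$$
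This extends the inequality to all balls and proves the equivalence.

If $s$ is admissible, a single fixed ball gives $\operatorname{vol}S(r)\ge cr^s$ for small $r$. Then $s\ge\lambda$ by (1). Finally, $\alpha^{1/m}B\subset B$ by convexity, and $g\le C\alpha h^m$ on $\alpha^{1/m}B$. This proves (4) with $s=d/m$. ∎

### Proof of Lemma 3

Cover the compact set $\pi^{-1}(0)$ by finitely many coordinate neighborhoods from Fact 3. In each, write
$$g\circ\pi\asymp\prod_i|u_i|^{N_i},\qquad |\det D\pi|\asymp\prod_i|u_i|^{\nu_i-1},$$
where $\asymp$ means equality up to bounded positive factors. By change of variables, $\lambda$ is the minimum of the ratios $\nu_i/N_i$ with $N_i>0$. Choose a neighborhood and label its coordinates so that $\lambda=\nu_1/N_1$.

Move to a point of $\{u_1=0\}$ where all other coordinates are nonzero, and recenter there. The functions $g\circ\pi$ and $\|\pi\|^2$ have the same zeros. Thus $\|\pi\|^2=u_1^{2\ell}H(u)$ for an integer $\ell\ge1$ and a positive analytic function $H$. Replace $u_1$ by $u_1H^{1/(2\ell)}$. For $u_1>0$, we then have
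$$\|\pi\|=u_1^\ell,\qquad g\circ\pi\asymp u_1^{N_1},\qquad|\det D\pi|\asymp u_1^{\nu_1-1}.$$

Let $V=\pi\big((0,\eta)\times(-\eta,\eta)^{d-1}\big)$ for small $\eta$, and let $N=N_1/\ell$. Then $g\le C_2\|x\|^N$ on $V$. The map $\pi$ is injective on this box, and $\nu_1/\ell=\lambda N$. Hence, for $0<r<r'<\eta^\ell$,
$$\operatorname{vol}\big(V\cap\{r<\|x\|<r'\}\big)\asymp(r')^{\lambda N}-r^{\lambda N}.$$
Write the left side in polar coordinates and differentiate. This gives the claim for almost every $r$. ∎

### Proof of Lemma 4

Fix $P$. The germ $g|_P$ is not identically zero, because $0$ is an isolated zero of $g$.

We first show that $\lambda_0(g|_P)\le\lambda$. Otherwise choose $s$ with $\lambda<s<\lambda_0(g|_P)$. The restrictions of $g$ to nearby planes parallel to $P$ are small holomorphic perturbations of $g|_P$. Fact 1 and Fubini's theorem give $\operatorname{vol}S(r)=O(r^s)$, contradicting (1).

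Apply Fact 2 to $g|_P$, and label the coordinates so that $a\le b$. Then $a\le\frac12$ and $b\le1$. Every monomial $u^iv^j$ that occurs thus satisfies
$$i+2j\ge2/\lambda.$$
Let $e$ be the unit tangent at $0$ to the curve $\{v=0\}$. For $|\xi'|\le1$ and $y'\in P$ with $\|y'\|\le1$, define
$$F(\zeta,\eta)=g\big(\zeta(\eta\xi'e+\eta^2y')\big).$$
There is $h_0>0$, independent of $P,\xi',y'$, such that $F$ is holomorphic and bounded by $1$ for $|\zeta|\le h_0$ and $|\eta|\le1$.

For fixed $\zeta$, the point $\zeta(\eta\xi'e+\eta^2y')$ has coordinates $u=O(\eta)$ and $v=O(\eta^2)$. So $F$ vanishes to order at least $2/\lambda$ in $\eta$. It also vanishes to order at least $m$ in $\zeta$. The Schwarz lemma in each variable gives
$$|F(\zeta,\eta)|\le|\zeta/h_0|^m|\eta|^{2/\lambda}.$$
Taking $\zeta=h$ and $\eta=\sqrt\delta$ proves (5), with constants independent of $P$. ∎

### Proof of Lemma 5

We use the inequality
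$$\|z+x\|_p+\|z-x\|_p\le2+C_4\|x\|^q\qquad(\|z\|_p\le1,\ \|x\|\le1). \tag{8}$$
For $q=1$ it follows from the triangle inequality. For $1<p<\infty$ and $\|z\|_p=1$, it is the standard bound on the modulus of smoothness of $\ell_p$ [19, Section 1.e]. Convexity in $z$ extends it to $\|z\|_p\le1$.

Let $B=h(U_p-z)$ with $z\in U_p$. Call a two-dimensional subspace $P$ *good* if it contains a point $o$ with $\|z+o\|_p\le\frac12$. A plane making a sufficiently small angle with $z$ is good. Hence a random $P$ is good with probability bounded below, uniformly in $z$.

Fix a good plane, and take $e$ from (5). Put $\tau=c_1\delta$ and $\xi_0=c_2\delta^{1/q}$, with constants $c_1,c_2\le\frac12$ to be chosen. By (8), after possibly replacing $e$ by $-e$, we have $\|z+\xi_0e\|_p\le1+C_4\xi_0^q$. By convexity, the same upper bound holds for $\|z+\xi e\|_p$ when $0\le\xi\le\xi_0$. Consider
$$R=\Big\{(1-\tau)\xi e+\tau(o+y):\ 0\le\xi\le\xi_0,\ y\in P,\ \|y\|_p\le\tfrac14\Big\}.$$

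Since $\|o+y\|_p\le2$, we can choose $c_1$ so that $\|\tau(o+y)\|\le\delta$. Also $\xi_0\le\sqrt\delta$, because $q\le2$. Thus (5) gives $g\le Ch^m\delta^{1/\mu}$ on $hR$.

Next choose $c_2$ so that $C_4c_2^q\le c_1/4$. Every $x\in R$ then satisfies
$$\|z+x\|_p\le(1-\tau)(1+C_4\xi_0^q)+\tfrac34\tau\le1.$$
Hence $hR\subset B$.

The set $R$ contains a rectangle of length $\xi_0/2$ and width $c\tau$. At least half of this rectangle lies at distance at least $\xi_0/8$ from the origin. Therefore
$$\int_R\|x\|^{d-2}dx\ge c\,\tau\xi_0^{d-1}\ge c\,\delta^{\Lambda(\mathcal B_p)}.$$
Formula (3) now gives
$$\operatorname{vol}\{x\in B:g\le Ch^m\delta^{1/\mu}\}\ge c\,h^d\delta^{\Lambda(\mathcal B_p)}.$$
Set $\delta=\alpha^\mu$ and apply Lemma 2. ∎

### Proof of Proposition 1

Up to constant factors, $S(r)$ is a box with one side $r^{1/2}$ and $d-1$ sides $r^{1/(2k)}$. This gives the value of $d-d_z$.

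Here $m=2$. Every plane contains a unit vector $e$ orthogonal to $z_p$. For this vector, the left side of (5) is at most $C(h^2\delta^2+h^{2k}\delta^k)\le Ch^2\delta^2$. So $g$ has strip exponent $\frac12$, and $\Lambda(\mathcal B_p)/2$ is admissible by Lemma 5.

For the converse, fix a small $h$, and let $B$ be the $\ell_p$ ball with center $hz_p$ and radius $h$. It contains $0$ on its boundary. The set $\{x\in B:g\le\delta^2\}$ lies in the cap
$$\{x\in B:0\le\langle z_p,x\rangle\le\delta\}.$$
We bound the volume of this cap.

- If $p\le2$, the coordinates $x_2,\dots,x_d$ are $O(\delta^{1/p})$. The volume is $O(\delta^{1+(d-1)/p})$.
- If $2<p<\infty$, then $B$ lies in the Euclidean ball with center $hz_p$ and radius $h\|z_p\|$. The volume is $O(\delta^{(d+1)/2})$.
- If $p=\infty$, then $B=[0,2h]^d$. The cap lies in a simplex of volume $\delta^d/d!$.

In each case the volume is $O(\delta^{\Lambda(\mathcal B_p)})$. No exponent below $\Lambda(\mathcal B_p)/2$ is admissible. ∎

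### Proof of Proposition 2

Write $n=d-1$, and note that $m=4$. In (4), we may replace the centered ball by the cylinder $\{\|x\|\le h,\ |y|\le h\}$, which lies between the balls of radii $h$ and $2h$. We may also replace $g$ by the maximum of its two summands.

Let $A(h,r)$ be the volume of the resulting sublevel set at level $r$, where $h$ is small and $r\le h^4/4$. This set is described by
$$|y|\le\rho:=\min\{h,r^{1/(2k)}\},\qquad \big|\|x\|^2-y^4\big|\le\sqrt r.$$
The constraint $\|x\|\le h$ is then automatic. For fixed $y$, the set of allowed $x$ has volume comparable to $\sqrt r\max\{y^4,\sqrt r\}^{n/2-1}$. Integration in $y$ gives
$$A(h,r)\asymp\rho\sqrt r\,\max\{\rho^4,\sqrt r\}^{n/2-1}. \tag{9}$$

If $r\le h^{2k}$, then (9) reads $A(h,r)\asymp r^{\frac12+\frac{2n-3}{2k}}$. Fixing $h$ and letting $r\to0$ gives the stated value of $\lambda=d-d_z$. Since $k>4+\frac{2}{n-2}$, we have $\lambda<n/4$. Thus $A(h,r)\ge c\,h\,r^{n/4}$ in this range.

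If $r\ge h^{2k}$, then $\rho=h$, and (9) again gives $A(h,r)\ge c\,h\,r^{n/4}$. With $r=\alpha h^4$, the two ranges together give
$$A(h,\alpha h^4)\ge c\,h^d\alpha^{n/4}.$$
So $n/4$ is admissible.

When $\alpha\ge h^4$, formula (9) also gives $A(h,\alpha h^4)\le C\,h^d\alpha^{n/4}$. Taking $h=\alpha^{1/4}$ and letting $\alpha\to0$ rules out every smaller exponent. ∎

### Proof of Proposition 3

*Part 1.* The function $g$ is a maximum of $2d-1$ polynomials. It is nonnegative and vanishes only at $0$. For small $r$, the set $S(r)$ contains
$$\{|y|\le r^{1/(2k)},\ \|x\|_\infty\le y^2\},$$
whose volume has order $r^{(2d-1)/(2k)}$. This bounds $d-d_z$.

On a small centered $\ell_p$ ball of radius $h$, the maximum of $g$ is $h$. The event $g\le\alpha h$ forces $\|x\|_\infty\le(\alpha+h)h$, and so has probability $O((\alpha+h)^{d-1})$. Taking $h=\alpha\to0$ gives $d_s(\mathcal B)\ge d-1$.

*Part 2.* For $j\ge1$, put $r_j=2^{-j^2}$ and $a_j=e^{-1/r_{j+1}}$. Define $g(0)=0$, and let $g=a_j$ on $2r_{j+1}\le\|x\|\le r_j$. On $r_{j+1}\le\|x\|\le2r_{j+1}$, interpolate from $a_{j+1}$ to $a_j$ by rescaling a fixed smooth monotone step that is constant near its endpoints. Let $g=a_1$ for $\|x\|\ge r_1$.

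On $r_{j+1}\le\|x\|\le r_j$, the derivatives of order $l$ are $O(a_jr_{j+1}^{-l})$. These bounds decay faster than every power of $r_{j+1}$. Hence $g$ is smooth and vanishes to infinite order at its only zero. By (1), $d_z=d$.

For large $j$, the maximum of $g$ on the centered $\ell_p$ ball of radius $r_j/\sqrt d$ is $a_j$. The probability that $g\le a_j/2$ on this ball is $O((r_{j+1}/r_j)^d)$, which tends to zero. Definition 1 therefore fails at $\alpha=\frac12$ for every exponent. ∎

## Appendix B: Additional Note on the Stability of Sublevel Estimates

Theorem 1 also determines how much of Karpushkin's theorem remains true in higher dimensions.

**Corollary 1.** For every $n\ge2$, Fact 1 holds in $n$ variables under the hypothesis $0<s<\frac2n\lambda_x(G_0)$. The constant $\frac2n$ cannot be increased.

For $n=2$ this is Fact 1, which we used as an input. For $n=3$, these exponents lie in the range treated in [10].

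*Proof.* Choose $t>s$ with $nt/2<\lambda_x(G_0)$. Take a complex ball $\Omega\subset U$ around $x$ so small that $|G_0|\le\frac12$ on $\Omega$ and
$$\operatorname{vol}\{y\in\Omega\cap\mathbb R^n:|G_0|\le2\alpha\}=o(\alpha^{nt/2}).$$
Let $K$ be a smaller closed real ball around $x$, and let $M,c$ be given by Theorem 1. Fix $\alpha\le\frac12$ for which the displayed volume is less than $c\alpha^{nt/2}$.

If $\sup_U|G-G_0|<\alpha$, then $G\in\mathcal H(\Omega)$, and the conclusion of Theorem 1 fails for $G$ at level $\alpha$. Its hypothesis must therefore fail at every $\beta\le\alpha$. That is,
$$\operatorname{vol}\{y\in K:|G|\le\beta\}<M\beta^s.$$
Enlarging the constant covers $\beta>\alpha$.

For sharpness, $\|y\|^2$ has threshold $n/2$ at the origin. Its perturbation $\|y\|^2-\eta^2$ has threshold $1$ at points arbitrarily close to the origin as $\eta\to0$. No exponent above $1$ is therefore stable. ∎

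The same example shows that the factor $n/2$ in Theorem 1 is optimal for $n\ge2$, since any smaller factor would improve Corollary 1 by the proof above.
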